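\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=red]{hyperref}

\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}

\title{An Unknown Horizon Costs a Factor of $e$ in Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
With independent arms, Thompson sampling is within a factor $2$ of the Bayes-optimal number of mistakes at all horizons simultaneously \cite{SV26}.
That theorem designates a single best arm, even when several are tied.
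We prove that if every optimal arm counts as correct, then \emph{no} policy has such a guarantee: the best possible factor is exactly $e$.
The same holds for regret, already for independent Beta--Bernoulli arms, and for an unknown discount factor in place of an unknown horizon.
For the designated-arm loss, we show that the best factor is exactly $e/(e-1)$ when scores are high or low relative to a known baseline, for any number of arms and arbitrary feedback.
Our lower bound for ties uses such scores, so the treatment of ties alone moves the optimal factor from $e/(e-1)$ to $e$.
\end{abstract}

\section{Introduction}

In a Bayesian bandit problem, the right amount of exploration depends on how long the interaction will last.
Each horizon $T$ has its own Bayes-optimal policy, and a learner who does not know $T$ must compromise among them.
\cite{SV26} showed that for one natural loss this compromise is cheap.
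Confirming a conjecture of \cite{GM14}, they proved that with independent arms, Thompson sampling \cite{Tho33} misses the designated best arm at most twice as often as the optimal policy for any given horizon.
The factor $2$ is sharp for Thompson sampling.
But Thompson sampling never consults the horizon, so their theorem also bounds the price of not knowing it.
This raises two questions about \emph{all} horizon-free policies.
Does some policy achieve the factor $2$ for other standard losses?
And how far below $2$ can one go for mistakes?

We answer the first question negatively and find the optimal constant.
In \cite{SV26}, playing an arm that ties with the designated best arm is a mistake.
This looks like a bookkeeping convention, but if such plays are forgiven, then every horizon-free policy can be forced to lose a factor approaching $e\approx2.718$.
The same is true for ordinary regret with independent Beta priors and Bernoulli rewards.
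In both cases the factor $e$ is attainable.
For the second question, nothing below $e/(e-1)\approx1.582$ is possible, and we attain this constant whenever each arm's score is either a known high value or lies below a known baseline.
For mistakes with general scores we do not determine the constant; it lies between $e/(e-1)$ and $2$.

The lower bound uses pools of arms in which good arms are progressively rarer and better.
A long horizon requires a good arm from a late pool, and then the searches made for shorter horizons turn out to be useless.
The policy attaining $e/(e-1)$ offers each round to the arms in a fixed order, and each arm accepts or declines by solving a randomly perturbed stopping problem.
The main step in its analysis is to strengthen the benchmark by letting it quit early at a fixed price per round.
The stronger guarantee survives the addition of an arm with no loss in the constant.

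\paragraph{Related work.}
Unknown horizons in bandits have mostly been studied through worst-case or asymptotic regret rates \cite{BP13,DP16,BK18}.
Our benchmark, the exact Bayes optimum for the same prior and horizon, is that of \cite{GM14,SV26}.
Both of our constants are familiar in online algorithms.
The optimal randomized ratio for online bidding is $e$ \cite{CKNY08}, and the same constant governs non-additive multislope ski rental \cite{LPR12,ACR17}.
Our lower bound embeds online bidding in a bandit with independent arms.
Lemma~\ref{lem:bidding} is a version of the lower bound of \cite{CKNY08}, and the matching policy adapts the randomized doubling scheme used there and in \cite{LPR12}.
The constant $e/(e-1)$ and the density $e^x/(e-1)$ come from classical ski rental \cite{KMMO94}.
They were extended to additive multislope instances in \cite{LPR12}, and to buying a single stream of information in \cite{MT23}.
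In our setting there are many streams, the benchmark moves among them adaptively, and exploring one arm uses up rounds available to the others.

\section{Model and results}

We use the model of \cite{SV26} with finitely many arms, and vary only the loss.

\subsection{Arms, losses and horizon-free policies}

\paragraph{Instances.}
Arm $i$ has hidden data $Z_i=(S_i,O_{i,1},O_{i,2},\ldots)$, consisting of a real score and a stream of observations in a standard Borel space.
Its $k$-th play reveals $O_{i,k}$.
An \emph{instance} is a prior under which the $Z_i$ are independent.
It is a \emph{stochastic bandit} if each stream is IID from a latent reward distribution with mean $S_i$.
It is a \emph{Beta--Bernoulli bandit} if in addition the rewards are Bernoulli and each $S_i$ has a Beta prior, whose parameters may depend on $i$.

We call an instance \emph{high--low} if one arm, the \emph{baseline}, has a deterministic score $b$, and for every other arm $i$ there is a constant $h_i>b$ such that almost surely either $S_i=h_i$ or $S_i<b$.
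No restriction is placed on the observations.

\paragraph{Losses.}
Let $S^\star=\max_iS_i$, and let $I^\star$ be the smallest index attaining this maximum.
A play of arm $i$ costs $\ell_i$, where $\ell_i$ is one of
\[
        \underbrace{\1_{\{i\ne I^\star\}}}_{\text{mistakes}},
        \qquad
        \underbrace{\1_{\{S_i<S^\star\}}}_{\text{suboptimal plays}},
        \qquad
        \underbrace{S^\star-S_i}_{\text{regret}}.
\]
For regret we assume the scores are integrable.
The first two losses agree unless the largest score is tied.

\paragraph{Competitive policies.}
A policy $\pi$ chooses arms $A_1,A_2,\ldots$ using the prior, past observations and private randomness.
There is no computational restriction.
We write
\[
        L_T^\pi=\E^\pi\Big[\sum_{t=1}^T\ell_{A_t}\Big],
        \qquad
        L_T^\star=\inf_\pi L_T^\pi,
\]
and call $\pi$ \emph{$\rho$-competitive} if $L_T^\pi\le\rho L_T^\star$ for all $T\ge1$ simultaneously.
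In this language, \cite{SV26} proves that Thompson sampling is $2$-competitive for mistakes on every instance.

\subsection{Main theorems}

\begin{theorem}\label{thm:e}
For every $\rho<e$, there exist
\begin{enumerate}
\item[(a)] a Beta--Bernoulli bandit on which no policy is $\rho$-competitive for regret, and
\item[(b)] a high--low stochastic bandit with bounded rewards on which no policy is $\rho$-competitive for suboptimal plays.
\end{enumerate}
Conversely, for each of the three losses, every instance admits an $e$-competitive policy.
\end{theorem}

With ties counted as mistakes, the class of instances in (b) has a much smaller constant.

\begin{theorem}\label{thm:ski}
Every high--low instance admits a policy that is $\frac{e}{e-1}$-competitive for mistakes.
For every $\rho<\frac{e}{e-1}$, there is a two-arm high--low stochastic bandit on which no policy is $\rho$-competitive for mistakes.
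\end{theorem}

\subsection{Examples}

\paragraph{Ranked treatments.}
Suppose several treatments are ranked by desirability, each either works or does not, and a standard treatment is available if none works.
The best arm is the highest-ranked treatment that works.
This is a high--low instance, however noisy or slow the evidence about each treatment may be.

\paragraph{One long shot.}
Take a baseline with constant reward $1/2$, and a second arm whose rewards are all one with probability $q<1/2$ and all zero otherwise.
At $T=1$, Thompson sampling makes $2q(1-q)$ expected mistakes while the optimum is $q$.
Thus its ratio on high--low instances is still $2$, and Theorem~\ref{thm:ski} strictly improves on it.

\subsection{Unknown discount factors}

For $0<\gamma<1$, let $\Lambda_\gamma^\pi=\E^\pi\big[\sum_{t\ge1}\gamma^{t-1}\ell_{A_t}\big]$.
Since
\begin{equation}
        \Lambda_\gamma^\pi=\sum_{T\ge1}(1-\gamma)\gamma^{T-1}L_T^\pi,
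        \label{eq:mixture}
\end{equation}
a $\rho$-competitive policy satisfies $\Lambda_\gamma^\pi\le\rho\inf_{\pi'}\Lambda_\gamma^{\pi'}$ for every $\gamma$, as observed in \cite{SV26}.
This weaker requirement does not allow a better constant in Theorem~\ref{thm:e}.

\begin{corollary}\label{cor:discount}
The instances in Theorem~\ref{thm:e}(a) and (b) can be chosen so that every policy $\pi$ satisfies $\Lambda_\gamma^\pi>\rho\inf_{\pi'}\Lambda_\gamma^{\pi'}$ for some $\gamma\in(0,1)$.
\end{corollary}

For regret, the infimum is attained by the Gittins index policy with discount factor $\gamma$ \cite{Git79}.
Hence $e$ is exactly the factor within which one policy can match the regret of all Gittins policies at once.
We prove the corollary together with Theorem~\ref{thm:e}.

\section{Proof of Theorem~\ref{thm:e}}

Both lower bounds follow from one estimate on the number of zero rewards in a Beta--Bernoulli bandit.
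We state this estimate, deduce the lower bounds, and then prove it.
The $e$-competitive policy is given last.

\subsection{Counting failures}

For Bernoulli arms with means $\mu_i$, let $\mu^\star=\max_i\mu_i$ and
\[
        D_T^\pi=\E^\pi\Big[\sum_{t=1}^T(1-\mu_{A_t})\Big].
\]

\begin{proposition}\label{prop:failures}
Let $0<r<e$ and $0<\eta<1$.
There are a Beta--Bernoulli bandit, horizons $T_1<\cdots<T_J$, numbers $c_1,\ldots,c_J\ge1$ and policies $\pi_1,\ldots,\pi_J$ such that:
\begin{enumerate}
\item[(i)] $D_T^{\pi_j}\le c_j+\eta T/T_j$ for all $j$ and $T$;
\item[(ii)] $\E[1-\mu^\star]\le\eta/T_J$;
\item[(iii)] every policy $\pi$ has $D_{T_j}^\pi\ge rc_j$ for some $j$, even if it may also play an extra arm with mean zero.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:e}(a), (b) and Corollary~\ref{cor:discount} assuming Proposition~\ref{prop:failures}]
Fix $r>0$ with $\rho<r<e$, and let $\eta$ be small.
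For each of the two losses we construct an instance on which
\begin{align}
        L_T^{\pi_j}&\le c_j+\eta T/T_j
        &&\text{for all $j$ and $T$},
        \label{eq:informed}\\
        L_{T_j}^\pi&\ge rc_j-2\eta
        &&\text{for every $\pi$ and some $j=j(\pi)$}.
        \label{eq:uninformed}
\end{align}

For (a), take the bandit in Proposition~\ref{prop:failures}.
Its regret is $L_T^\pi=D_T^\pi-T\,\E[1-\mu^\star]$, so (i)--(iii) give \eqref{eq:informed} and \eqref{eq:uninformed}.

For (b), start from the same bandit, say with $n$ arms and rewards $X_{i,k}$.
Give arm $i$ a hidden bit $G_i$ which, conditionally on $\mu_i$, is Bernoulli$(\mu_i)$ and independent of its rewards.
Set $\theta=\eta/(nT_J^2)$.
Conditionally on $(\mu_i,G_i)$, draw IID signs $\xi_{i,k}\in\{-1,1\}$ with mean $\theta G_i/(1+\mu_i)$, independently of the $X_{i,k}$.
All of this is done independently across arms.
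The new rewards are
\[
        O_{i,k}=\xi_{i,k}(1+X_{i,k}).
\]
They are conditionally IID with mean $S_i=\theta G_i$.
Add a baseline with constant reward $\theta/2$, and assign it the values $\mu=G=0$.
This is a high--low stochastic bandit, and the loss $\ell_i=\1_{\{S_i<S^\star\}}$ of every arm satisfies
\begin{equation}
        1-G_i-\1_{\{G_k=0\text{ for all }k\}}\le\ell_i\le1-G_i.
        \label{eq:sandwich}
\end{equation}

We run $\pi_j$ on the values $X_{i,k}=|O_{i,k}|-1$.
Given the $\mu_i$, its actions are independent of the $G_i$.
Hence \eqref{eq:sandwich} gives $L_T^{\pi_j}\le D_T^{\pi_j}$, which proves \eqref{eq:informed}.

Now let $\pi$ be arbitrary, and replace the signs by independent fair signs while keeping the scores.
The joint law of the scores and the first $T_J$ observations of all arms changes by at most $nT_J\theta$ in total variation.
For $T\le T_J$, the expected loss therefore changes by at most $nT_J^2\theta=\eta$.
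With fair signs, $\pi$ is a randomized policy $\widetilde\pi$ for the original bandit with an extra arm of mean zero, and given the $\mu_i$ its actions are independent of the $G_i$.
Moreover,
\[
        \Pp(G_k=0\text{ for all }k)=\E\prod_k(1-\mu_k)\le\E[1-\mu^\star]\le\eta/T_J.
\]
Thus \eqref{eq:sandwich} gives $L_T^\pi\ge D_T^{\widetilde\pi}-2\eta$ for $T\le T_J$, and (iii) proves \eqref{eq:uninformed}.

In either case, fix $\pi$ and let $j=j(\pi)$.
Since $c_j\ge1$,
\[
        L_{T_j}^\pi\ge(r-2\eta)c_j,
        \qquad
        L_{T_j}^\star\le(1+\eta)c_j.
\]
For the discount factor $\gamma=1-\sqrt\eta/T_j$, Bernoulli's inequality and \eqref{eq:mixture} similarly give
\[
        \Lambda_\gamma^\pi\ge\gamma^{T_j}L_{T_j}^\pi\ge(1-\sqrt\eta)(r-2\eta)c_j,
        \qquad
        \Lambda_\gamma^{\pi_j}\le c_j+\frac{\eta}{T_j(1-\gamma)}\le(1+\sqrt\eta)c_j.
\]
Both ratios exceed $\rho$ when $\eta$ is small enough.
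\end{proof}

\subsection{Proof of Proposition~\ref{prop:failures}}

Choose $\lambda>1$ close to one, then $J$ large, then $\varepsilon\in(0,1/2)$ small, so that
\begin{equation}
        \frac{(1-\varepsilon)^2}{1+\varepsilon}\cdot
        \frac{e\log\lambda}{\lambda-1}
        \Big(1-\frac1{J(\lambda-1)}\Big)\ge r.
        \label{eq:parameters}
\end{equation}
For $1\le j\le J$, put $c_j=\lambda^j/\varepsilon$ and $p_j=1/c_j\le\varepsilon$.

\paragraph{Constructing the pools.}
The arms are divided into $J$ pools.
Pool $j$ has $K_j$ arms, each with prior $\mathrm{Beta}(\beta_jp_j,\beta_j(1-p_j))$.
The mean $\mu$ of such an arm satisfies
\begin{equation}
        \E\mu=p_j,
        \qquad
        \E[\mu(1-\mu)]=\frac{\beta_jp_j(1-p_j)}{1+\beta_j}\le\beta_jp_j.
        \label{eq:moments}
\end{equation}
We choose the parameters recursively, starting from $T_0=0$.
Suppose the pools before $j$ are fixed.
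They contain finitely many arms, each with mean below one almost surely.
We can therefore choose $\delta_j\in(0,1/2]$, and then an integer $T_j>T_{j-1}$, such that
\begin{equation}
        \Pp(\mu_i>1-\delta_j\text{ for some arm $i$ in a pool before $j$})\le\frac{\varepsilon}{2J},
        \qquad
        \frac{ec_j}{\delta_jT_j}\le\frac{\varepsilon}{2J}.
        \label{eq:obsolete}
\end{equation}
Finally, choose $\beta_j\in(0,\varepsilon/2]$ and $K_j$ such that
\begin{equation}
        \beta_j+(1-p_j)^{K_j}\le\eta/T_j.
        \label{eq:adequate}
\end{equation}

The policy $\pi_j$ plays the arms of pool $j$ once each until it sees a reward of one, and then stays with that arm.
If it exhausts the pool, it plays arbitrarily.
The search takes at most $1/p_j=c_j$ rounds in expectation and fails with probability $(1-p_j)^{K_j}$.
When it succeeds, the posterior mean of $1-\mu$ for the selected arm is $\E[\mu(1-\mu)]/p_j\le\beta_j$.
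Together with \eqref{eq:adequate}, this proves (i).
Comparing $\mu^\star$ with the mean of the arm selected by $\pi_J$ proves (ii).

\paragraph{Extracting bids from a policy.}
Suppose, contrary to (iii), that some policy $\pi$ has
\begin{equation}
        D_{T_j}^\pi<rc_j\qquad\text{for every }j.
        \label{eq:contrary}
\end{equation}
Call arm $i$ a \emph{hit} if $\mu_i>1/2$.
Let $H_j\subseteq\{1,\ldots,J\}$ be the random set of pools from which $\pi$ has played a hit by round $T_j$.
These sets increase with $j$.
We regard a hit in pool $k$ as a bid of size $c_k$, and show that $\pi$ both pays for its bids and must bid high enough.

Since $\1_{\{\mu>1/2\}}\le\mu+2\mu(1-\mu)$, \eqref{eq:moments} shows that an arm of pool $k$ is a hit with probability at most $(1+\varepsilon)/c_k$.
Let $P_{i,j}$ be the event that arm $i$ is played by round $T_j$.
Before its first play nothing about arm $i$ is observed.
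So $P_{i,j}$ is determined by the other arms and the private randomness, and is independent of $\mu_i$.
Summing over the arms in the pools gives
\[
        \E\sum_{k\in H_j}c_k\le(1+\varepsilon)\sum_i\Pp(P_{i,j}),
        \qquad
        D_{T_j}^\pi\ge\sum_i\Pp(P_{i,j})\,\E[1-\mu_i]\ge(1-\varepsilon)\sum_i\Pp(P_{i,j}).
\]
Consequently,
\begin{equation}
        \frac{D_{T_j}^\pi}{c_j}\ge\frac{1-\varepsilon}{1+\varepsilon}\;\E\sum_{k\in H_j}\lambda^{k-j}.
        \label{eq:pay}
\end{equation}

Next suppose that $H_j$ contains no index $k\ge j$, and that the event in \eqref{eq:obsolete} does not occur.
Then every arm played through round $T_j$ has $1-\mu_i\ge\delta_j$, so $\sum_{t\le T_j}(1-\mu_{A_t})\ge\delta_jT_j$.
By Markov's inequality, \eqref{eq:contrary} and \eqref{eq:obsolete}, this has probability at most $\varepsilon/(2J)$.
A union bound now gives
\begin{equation}
        \Pp\big(\text{for every $j$, the set $H_j$ contains an index }k\ge j\big)\ge1-\varepsilon.
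        \label{eq:cover}
\end{equation}

\paragraph{Summing over horizons.}
What remains is a deterministic inequality.
It is a form of the online bidding lower bound of \cite{CKNY08}, and we include a short proof.

\begin{lemma}\label{lem:bidding}
Let $H_1\subseteq\cdots\subseteq H_J\subseteq\{1,\ldots,J\}$, and suppose each $H_j$ contains an index $k\ge j$.  Then
\[
        \sum_{j=1}^J\sum_{k\in H_j}\lambda^{k-j}
        \ge\frac{e\log\lambda}{\lambda-1}\Big(J-\frac1{\lambda-1}\Big).
\]
\end{lemma}

\begin{proof}
Set $k_0=0$ and $k_{m+1}=\max H_{k_m+1}>k_m$, stopping when $k_M=J$.
Write $d_m=k_{m+1}-k_m$.
Since $k_{m+1}\in H_j$ for every $j>k_m$, the double sum is at least
\[
        \sum_{m<M}\sum_{j=k_m+1}^J\lambda^{k_{m+1}-j}
        =\sum_{m<M}\lambda^{d_m}\frac{1-\lambda^{k_m-J}}{\lambda-1}
        \ge\frac{e\log\lambda}{\lambda-1}\sum_{m<M}d_m(1-\lambda^{k_m-J}),
\]
where we used $e^y\ge ey$.
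Finally, $\sum_md_m=J$ and $\sum_md_m\lambda^{k_m-J}\le\sum_{k=0}^{J-1}\lambda^{k-J}\le1/(\lambda-1)$.
\end{proof}

We average \eqref{eq:pay} over $j$ and apply Lemma~\ref{lem:bidding} on the event in \eqref{eq:cover}.
By \eqref{eq:parameters}, this gives $J^{-1}\sum_jD_{T_j}^\pi/c_j\ge r$.
This contradicts \eqref{eq:contrary} and proves Proposition~\ref{prop:failures}.
\qed

\subsection{The matching policy}

Here we use only that each $\ell_i$ is a nonnegative integrable function of the hidden data.
For finite $n$, backward induction gives a deterministic $n$-round policy $F_n$ with loss $L_n^\star$.
If $L_\infty^\star=\sup_nL_n^\star$ is finite, there is also a policy $F_\infty$ with total loss at most $L_\infty^\star$.
Indeed, the optimal $n$-round continuation values increase with $n$.
Since there are finitely many arms, their limit satisfies the Bellman equation by monotone convergence.
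As the limit is nonnegative, always choosing a minimizing arm in this equation incurs total loss at most $L_\infty^\star$.

For $u>0$, let $n(u)=\sup\{n\ge0:L_n^\star\le u\}$, so that $F_{n(u)}$ has loss at most $u$.
Draw $U$ uniformly from $[0,1]$ and form the budgets $u_k=e^{k+U}$, $k\in\mathbb Z$.
List the distinct values of $n(u_k)$ as $n_1<n_2<\cdots$.
Our policy simulates $F_{n_1},F_{n_2},\ldots$ in succession, each from the beginning of the observation streams.
If a simulation requests an observation that has already been revealed, we supply it from memory without using a round.
Otherwise we play the requested arm.

The actual loss of each stage is at most its simulated loss.
Also, by the end of the simulation of $F_n$, at least $n$ rounds have been played.
Fix $T$, and first suppose $L_T^\star>0$.
Let $u$ be the smallest budget that is at least $L_T^\star$.
Then $n(u)\ge T$, and $u/L_T^\star$ has the law of $e^U$.
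The expected loss in the first $T$ rounds is therefore at most
\[
        \E\sum_{k\ge0}ue^{-k}=\frac e{e-1}\cdot(e-1)L_T^\star=eL_T^\star.
\]
If $L_T^\star=0$, then $n_1\ge T$ and $L_{n_1}^\star\le u_k$ for every $k$, so the loss is zero.
This completes the proof of Theorem~\ref{thm:e}.
\qed

\section{Proof of Theorem~\ref{thm:ski}}

Write $\kappa=e/(e-1)$.
We relabel the arms as $1,\ldots,K$ in decreasing order of $h_i$, breaking ties by the original index and placing the baseline last.
With $G_i=\1_{\{S_i=h_i\}}$ for $i<K$ and $G_K=1$, the best arm is
\[
        I^\star=\min\{i:G_i=1\}.
\]
We prove the upper bound by induction on $K$, using the one-arm estimate in Proposition~\ref{prop:one-arm}.

\subsection{The cascade policy and the one-arm bound}

\paragraph{A perturbed stopping problem.}
Consider one arm with hidden bit $G$, and let $\cF_k$ be generated by its first $k$ observations.
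For $x\in[0,1]$ and an integer $t\ge0$, define
\begin{equation}
        W_x(t)=\min_{\tau\le t}\E\big[x(1-G)\tau+G(t-\tau)\big],
        \label{eq:W}
\end{equation}
where $\tau$ ranges over stopping times of $(\cF_k)$.
Thus playing a low arm costs $x$, while passing over a high arm costs one.
This problem is solved by the recursion
\[
        V_t^{x,t}=0,
        \qquad
        V_k^{x,t}=\Big(\E\big[G-x(1-G)+V_{k+1}^{x,t}\,\big|\,\cF_k\big]\Big)^+
        \quad(0\le k<t).
\]
We compute these expectations with fixed regular conditional distributions, so they are jointly measurable in $x$ and the observations.
By backward induction, for every stopping time $\sigma\le t$,
\begin{equation}
        V_\sigma^{x,t}=\max_{\sigma\le\sigma'\le t}
        \E\big[(G-x(1-G))(\sigma'-\sigma)\,\big|\,\cF_\sigma\big].
        \label{eq:snell}
\end{equation}
The maximum is over stopping times and is attained by the first $k\ge\sigma$ with $V_k^{x,t}=0$.
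In particular, $\tau_x(t)=\min\{k:V_k^{x,t}=0\}$ attains \eqref{eq:W}.
The recursion also gives $V_k^{x,t}\le V_k^{x,t+1}$, and hence
\begin{equation}
        \tau_x(t)\le\tau_x(t+1).
        \label{eq:nested}
\end{equation}

\paragraph{The policy.}
At the start, each arm other than the baseline independently draws a parameter $x$ with density $e^x/(e-1)$ on $[0,1]$.
Each round is offered to arms $1,2,\ldots$ in order, and the first arm to accept is played.
The baseline always accepts.
Any other arm, on receiving its $t$-th offer after having been played $k$ times, accepts exactly when $k<\tau_x(t)$.
This event belongs to $\cF_k$, so the policy is valid.
Note that $t$ counts the offers made to this arm, not the calendar rounds.
We call this the \emph{cascade policy}.

\begin{proposition}\label{prop:one-arm}
Let $N$ be the number of its first $T$ offers that an arm accepts.
Let $\sigma$ be a stopping time of $(\cF_k)$, and let $n\ge0$ be an $\cF_\sigma$-measurable integer with $\sigma+n\le T$.
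Averaging over the arm and its parameter $x$,
\begin{equation}
        \E\big[G(T-N)+(1-G)\max(N,T-n)\big]
        \le\kappa\,\E\big[(1-G)\sigma+Gn\big]+\E[T-\sigma-n].
        \label{eq:one-arm}
\end{equation}
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ski} assuming Proposition~\ref{prop:one-arm}]
Let $\pi$ be the cascade policy.
We compare it with policies that may adaptively quit before the horizon.
If such a policy $F$ makes $\nu\le T$ plays, of which $M$ are mistakes, we claim that
\begin{equation}
        L_T^\pi\stackrel{?}{\le}\kappa\,\E M+\E[T-\nu].
        \label{eq:quit}
\end{equation}
The theorem is the case $\nu=T$.
We prove \eqref{eq:quit} for all $T\ge0$ and all $F$ by induction on $K$.
When $K=1$, the left side is zero.

Let $K\ge2$.
By conditioning on its private randomness, we may assume that $F$ is deterministic.
Arms $2,\ldots,K$ form a smaller high--low instance, with best arm $I'$.
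Let $a(s)$ be the expected number of mistakes of its cascade policy in $s$ rounds.
Write $G=G_1$, let $x$ be the parameter of arm $1$, and let $N$ be the number of plays of arm $1$ by $\pi$ in $T$ rounds.

Arm $1$ is offered every round, so $N$ is a function of $(Z_1,x)$.
The other $T-N$ plays are the first $T-N$ plays of the smaller cascade, whose sequence of actions is independent of $(Z_1,x)$, jointly with $I'$.
Since $I^\star=1$ when $G=1$ and $I^\star=I'$ otherwise,
\begin{equation}
        L_T^\pi=\E\big[G(T-N)+(1-G)\big(N+a(T-N)\big)\big].
        \label{eq:cascade}
\end{equation}
Similarly, suppose $F$ makes $\sigma$ plays of arm $1$ and $n$ plays of the other arms, and that $M'$ of the latter differ from $I'$.
Then
\begin{equation}
        \nu=\sigma+n,
        \qquad
        M=Gn+(1-G)(\sigma+M').
        \label{eq:benchmark}
\end{equation}

We first condition on $(Z_1,x)$.
This fixes $N$ and leaves the law of the other arms unchanged.
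The plays of $F$ on those arms now form a policy for the smaller instance, which we force to quit after at most $T-N$ plays.
The induction hypothesis gives
\[
        a(T-N)\le\E\big[\kappa M'+(T-N-n)^+\,\big|\,Z_1,x\big].
\]
Substituting into \eqref{eq:cascade} yields
\begin{equation}
        L_T^\pi\le\E\big[G(T-N)+(1-G)\max(N,T-n)\big]+\kappa\,\E[(1-G)M'].
        \label{eq:after-induction}
\end{equation}

To bound the first expectation, we condition instead on $Z_2,\ldots,Z_K$.
From the first $k$ observations of arm $1$, one can then simulate $F$ until it either ends or requests one more observation of arm $1$.
Hence $\sigma$ is a stopping time for arm $1$, and $n$ is $\cF_\sigma$-measurable.
Proposition~\ref{prop:one-arm} applies, and \eqref{eq:after-induction} becomes
\[
        L_T^\pi\le\kappa\,\E\big[Gn+(1-G)(\sigma+M')\big]+\E[T-\sigma-n].
\]
By \eqref{eq:benchmark}, this is \eqref{eq:quit}.
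\end{proof}

\subsection{Proof of Proposition~\ref{prop:one-arm}}

For fixed $x$, let $N_x(t)$ be the number of acceptances among the first $t$ offers.
The acceptance rule and \eqref{eq:nested} imply by induction that
\begin{equation}
        N_x(t)\le\tau_x(t).
        \label{eq:behind}
\end{equation}
We will bound the two terms on the left of \eqref{eq:one-arm} using one function of $x$ and its derivative.

\paragraph{Declined offers.}
Using $\min(\tau_x(t),t-1)$ as a candidate for $W_x(t-1)$ gives
\[
        W_x(t)-W_x(t-1)
        \ge\E\big[x(1-G)\1_{\{\tau_x(t)=t\}}+G\1_{\{\tau_x(t)<t\}}\big]
        \ge\E\big[G\1_{\{\tau_x(t)<t\}}\big].
\]
If offer $t$ is declined, then $\tau_x(t)\le N_x(t-1)<t$.
Summing over $t\le T$, we obtain
\begin{equation}
        \E\big[G(T-N_x(T))\big]\le W_x(T).
        \label{eq:declined}
\end{equation}

\paragraph{Continuing from the benchmark's stopping time.}
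Put $m=T-\sigma-n$ and $\alpha=n/(T-\sigma)$, with $\alpha=1$ if $\sigma=T$.
Then $\alpha\in[0,1]$ is $\cF_\sigma$-measurable and $m=(1-\alpha)(T-\sigma)$.
For a stopping time $\sigma'$ with $\sigma\le\sigma'\le T$, write $s(\sigma')=\sigma+\alpha(\sigma'-\sigma)$, and define
\begin{equation}
        \varphi(x)=\min_{\sigma\le\sigma'\le T}
        \E\big[x(1-G)s(\sigma')+G(T-s(\sigma'))\big].
        \label{eq:phi}
\end{equation}
By \eqref{eq:snell}, the minimum is attained by $\sigma_x=\min\{k\ge\sigma:V_k^{x,T}=0\}$.
Since $\alpha\le1$ and $V_\sigma^{x,T}\ge0$,
\begin{equation}
\begin{aligned}
        \varphi(x)
        &=\E\big[x(1-G)\sigma+G(T-\sigma)-\alpha V_\sigma^{x,T}\big]\\
        &\ge\E\big[x(1-G)\sigma+G(T-\sigma)-V_\sigma^{x,T}\big]
        =\E\big[x(1-G)\sigma_x+G(T-\sigma_x)\big]
        \ge W_x(T).
\end{aligned}
        \label{eq:phi-W}
\end{equation}

The function $\varphi$ is a minimum of affine functions with slopes in $[0,T]$, so it is Lipschitz.
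At an interior point where it is differentiable, its derivative is the slope of any minimizer.
Thus $\varphi'(x)=\E[(1-G)s(\sigma_x)]$ for almost every $x$.
Now observe that
\[
        s(\sigma_x)+m=\alpha\sigma_x+(1-\alpha)T\ge\sigma_x\ge\tau_x(T)\ge N_x(T),
\]
where the last step is \eqref{eq:behind}.
Also $s(\sigma_x)+m\ge\sigma+m=T-n$.
Therefore, for almost every $x$,
\begin{equation}
        \E\big[(1-G)\max(N_x(T),T-n)\big]\le\varphi'(x)+\E[(1-G)m].
        \label{eq:accepted}
\end{equation}

\paragraph{Averaging the parameter.}
By \eqref{eq:declined}, \eqref{eq:phi-W} and \eqref{eq:accepted}, the left side of \eqref{eq:one-arm} is at most
\[
        \int_0^1\big(\varphi(x)+\varphi'(x)\big)\frac{e^x}{e-1}\,dx+\E[(1-G)m]
        =\kappa\varphi(1)-(\kappa-1)\varphi(0)+\E[(1-G)m].
\]
Taking $\sigma'=\sigma$ in \eqref{eq:phi} gives $\varphi(1)\le\E[(1-G)\sigma+G(n+m)]$.
At $x=0$ the choice $\sigma'=T$ is optimal, so $\varphi(0)=\E[Gm]$.
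The last display is therefore at most
\[
        \kappa\,\E\big[(1-G)\sigma+Gn\big]+\E[Gm]+\E[(1-G)m],
\]
which is the right side of \eqref{eq:one-arm}.
\qed

\subsection{The matching lower bound}

We apply the classical ski rental argument \cite{KMMO94} to the long-shot example, with $q=1/(B+1)$ for an integer $B\ge2$.
Note that $1-q=qB$.
Staying with the baseline costs $qT$, while testing the long shot once and then playing the best arm costs $qB$.
Hence $L_T^\star\le q\min(T,B)$.

Given a policy $\pi$, let $s\in\{0,1,\ldots,\infty\}$ be its number of baseline plays before it first tries the long shot.
This number is independent of the long shot's score, so
\[
        L_T^\pi\ge q\,\E\big[\min(s,T)+B\1_{\{s<T\}}\big].
\]
We average over $T\ge1$ with weights $(1-\gamma)\gamma^{T-1}$, where $\gamma=1-1/B$.
For each fixed $s$, the quantity in brackets averages to $B(1-\gamma^s)+B\gamma^s=B$.
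Meanwhile $\min(T,B)$ averages to $B(1-\gamma^B)$.
A $\rho$-competitive policy must therefore have
\[
        \rho\ge\frac1{1-(1-1/B)^B},
\]
and the right side tends to $e/(e-1)$ as $B\to\infty$.
This completes the proof of Theorem~\ref{thm:ski}.
\qed

\begingroup
\small
\raggedright
\endgroup

\end{document}
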